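# The Price of Learning Only the Shared Subgraph of an Ising Model Pair

Claude

*Autonomous unpublished manuscript*

## Abstract

When two graphical models are defined on the same variables, one often wants their common edges and nothing else. This paper asks how much the measurements of a successful learner must reveal about the edges that are *not* shared. Consider Ising pairs with $p$ vertices, maximum degree $d\ge 2$, coupling $\lambda$, and a shared subgraph on at most $q$ vertices. When $d\tanh\lambda<1/2$, the answer is $\Theta(p\log q)$ nats, whereas describing the pair takes $\Theta(p\log p)$. The optimum is attained with $p(\log p)^{O(1)}$ vertex measurements, and the constant $1/2$ cannot be increased. Every algorithm based on pruning vertices reveals $\Theta(p\log p)$ nats. Moreover, for $\epsilon\ge 1/\log p$, revealing only $\epsilon p\log p$ nats requires $\Omega(\epsilon^{-e^{-2\lambda}}p\log p)$ measurements. In this sense, learning only the shared subgraph is more expensive than learning both graphs.

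## 1 INTRODUCTION

Graphical models describe the dependence among many random variables by a graph. Multimodal data lead to several such graphs on one vertex set, and the object of interest is often their overlap. Varıcı, Sihag and Tajer (2021) introduced the problem of learning only the subgraph shared by two Ising models. They observed that estimating both graphs also learns the unshared parts. To avoid this, they proposed an adaptive algorithm that stops measuring vertices once they appear to lie outside the shared subgraph, and they bounded its sample complexity when that subgraph is isolated.

In this paper, we take the word *only* literally. We measure the information that a learner's observations carry about the two graphs beyond their intersection, and ask how small it can be. This quantity says whether an algorithm has in fact avoided the exclusive structure. It also matters when two owners of networks allow an auditor to take raw measurements solely to find the overlap.

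For fixed degree and coupling, an entire Ising graph can be learned from $O(\log p)$ samples, that is, from $O(p\log p)$ vertex measurements (Santhanam and Wainwright, 2012; Klivans and Meka, 2017). Adaptive vertex measurements are studied in (Dasarathy et al., 2016), and Scarlett and Cevher (2017) show that $\Omega(p\log p)$ of them remain necessary for an entire graph. Their argument counts the possible outputs, so it gives little when the output is a small subgraph. Castro et al. (2014) study adaptive detection of a small correlated set of Gaussian variables, with a lower bound that has no logarithmic factor. Gangrade et al. (2020) show that detecting sparse *differences* between Ising models is essentially as hard as structure learning. Differentially private structure learning (Zhang et al., 2020) protects individual samples, while our concern is the model itself.

Our metric is the analogue of information cost in communication complexity (Chakrabarti et al., 2001). Two parties who know their sets of size $O(p)$ can test disjointness, and even find the intersection, with $O(p)$ bits (Håstad and Wigderson, 2007; Brody et al., 2014). Those protocols compute messages from the sets. A learner cannot do this, since its only freedom is the choice of vertices to measure.

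In contrast to these studies, we determine the minimal information for a learner up to constant factors, and show that approaching it forces a polynomial overhead in measurements. To our knowledge, neither question has been considered before. Our algorithm discards *pairs* of vertices instead of vertices, and it needs no isolation assumption. Its grouping of vertices by observed signs is borrowed from locality-sensitive hashing (Indyk and Motwani, 1998). The lower bound on measurements combines two known tools. One is the pinning argument (Montanari, 2008; Raghavendra and Tan, 2012), which Blanc and Valiant (2024) also use to remove adaptivity in a different problem. The other is hypercontractivity, used as in lower bounds for hashing (Motwani et al., 2007).

## 2 GRAPHICAL MODELS

Let $\mathcal G_1=(V,E_1)$ and $\mathcal G_2=(V,E_2)$ be graphs on $V=\{1,\dots,p\}$. Their shared edges form the set $E_{\rm s}\triangleq E_1\cap E_2$, and $V_{\rm s}$ is the set of endpoints of these edges. For $2\le q\le p$, let $\mathcal C$ be the class of pairs $\mathcal G=(\mathcal G_1,\mathcal G_2)$ with maximum degree at most $d$ and $|V_{\rm s}|\le q$.

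**Ising model:** A sample from a graph $(V,E)$ is a vector $X\in\{-1,1\}^V$ with

$$\mathbb P(X=x)\propto\exp\Big(\lambda\sum_{(u,v)\in E}x^ux^v\Big).$$

All samples are independent. The parameters $\lambda>0$, $d$ and $q$ are known, and $\theta\triangleq\tanh\lambda$.

Throughout, $\lambda$ and $d$ are fixed, $p$ is sufficiently large, and $q$ may depend on $p$. The positive constants $c,C$ depend only on $\lambda$ and $d$ and may change between occurrences.

## 3 OBJECTIVES AND METRICS

**Definition 1 (Learner).** In round $t$, a learner chooses a possibly empty set $S_t\subseteq V$ as a function of a random seed and its past observations. It observes a fresh sample restricted to $S_t$, drawn from $\mathcal G_1$ if $t$ is odd and from $\mathcal G_2$ if $t$ is even. Its *transcript* $T$ consists of the seed and all observations, and its output $\hat E_{\rm s}$ is a function of $T$. The learner is *reliable* if $\mathbb P(\hat E_{\rm s}=E_{\rm s})\ge 0.9$ for every pair in $\mathcal C$.

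A *pruning learner* is one with $S_{t+2}\subseteq S_t$ for all $t$. This covers the scheme of Varıcı et al. (2021) and every procedure that uses only complete samples.

**Performance metrics.** We evaluate a learner by two quantities.

- Its number of measurements $\mathsf N$ is the largest possible value of $\sum_t|S_t|$, assumed finite.
- Its *leakage* is

$$\mathsf L\triangleq\sup_\pi\ I(\mathcal G;T\mid E_{\rm s}),$$

where the supremum is over all priors $\pi$ on $\mathcal C$.

Listing all neighborhoods shows that every learner satisfies

$$\mathsf L\le\log|\mathcal C|\le 2dp\log p.\tag{1}$$

Thus a leakage of order $p\log p$ is a constant fraction of everything there is to know.

## 4 STRUCTURE LEARNING

In this section we assume $\beta\triangleq d\theta<1/2$. This is the regime in which Bento and Montanari (2011) show that correlation thresholding succeeds.

### 4.1 Correlation Decay

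For a graph with adjacency matrix $\mathbf A$ and maximum degree at most $d$, define $\Gamma\triangleq\sum_{j\ge1}(\theta\mathbf A)^j$. The following facts are standard.

**Lemma 1.** *Let $u\notin F\subseteq V$ and $\alpha=\mathbb E[X^u\mid X^F=y]$.*

1. *For $r\ge0$, $\sum_{v:\,{\rm dist}(u,v)>r}\Gamma(u,v)\le2^{-r}$.*
2. *$|\alpha|\le\sum_{v\in F}\Gamma(u,v)$.*
3. *Let $\alpha'$ be the conditional mean of $X^u$ in the Ising model induced on the ball of radius $R\ge1$ around $u$, given the values of $y$ in that ball. Then $|\alpha-\alpha'|\le2^{2-R}$.*
4. *The correlation $\mathbb E[X^uX^v]$ is at least $\theta$ for an edge, and at most $\theta'\triangleq\theta\beta/(1-\beta)<\theta$ for a non-edge.*

*Proof.* The rows of $(\theta\mathbf A)^j$ sum to at most $\beta^j$, which gives part 1.

Changing one neighbor changes the conditional law of a spin by at most $\theta$ in total variation. Dobrushin's comparison theorem (Georgii, 2011, Theorem 8.20) therefore gives

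$$\big|\mathbb E[X^u\mid X^F=y]-\mathbb E[X^u\mid X^F=\tilde y]\big|\le2\sum_{v:\,y^v\ne\tilde y^v}\Gamma(u,v).\tag{2}$$

Taking $\tilde y=-y$ proves part 2.

By the Markov property, $\alpha$ and $\alpha'$ are two averages of the same conditional means, indexed by the spins at distance exactly $R$. Hence (2) and part 1 give part 3.

The first bound in part 4 is Griffiths' inequality. The second follows from part 2, because at most $d^{j-1}$ walks of length $j$ join two given vertices. ∎

### 4.2 Discarding Pairs by Splitting

We run a sequential correlation test on every pair of vertices, and stop measuring the two vertices together once the test fails in either graph. Testing pairs separately would take order $p^2$ measurements. Instead, we test pairs with identical histories together, in product sets called *cells*.

Fix $\epsilon\in[1/\log p,\,1/2]$ and set

$$\tau=\frac{\theta+\theta'}2,\quad\gamma=\frac{\theta-\theta'}2,\quad h=\frac{\log16}{\gamma},\quad D=\Big\lceil\frac{2\log(1/\epsilon)}{\gamma^2}\Big\rceil,\quad n_0=\Big\lceil\frac{8\log p}{\gamma^2}\Big\rceil.$$

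Let $r$, $R$ and $M$ be, in this order, the least positive integers such that

$$4^D2^{-r}\le\epsilon,\qquad(d+1)^r4^{D-R}\le\epsilon,\qquad 8(d+1)^{r+R}/M\le\epsilon.\tag{3}$$

Then $D,r,R=O(\log(1/\epsilon))$ and $M\le\epsilon^{-C}$.

**Algorithm 1.** Run $\lceil\log_2(10q^2)\rceil$ independent trials of the following steps, and output every pair reported in some trial.

1. **Labeling.** Give each vertex an independent uniform label in $\{1,\dots,M\}$, and let $V_a$ be the set with label $a$. For each $a<b$, create the cell $V_a\times V_b$ with two scores, both equal to $h$.
2. **Splitting.** For each of $D$ levels, process every current cell $A\times A'$ as follows.
   - Draw one sample from each graph on $A\cup A'$.
   - Split each of $A$ and $A'$ into four parts according to the observed value of $(x_1^u,x_2^u)$. Replace the cell by the nonempty products of these parts.
   - For $i=1,2$, add $x_i^ux_i^v-\tau$ to the inherited $i$-th score. This number is the same for all pairs $(u,v)$ in a new cell.
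   - Discard each new cell that has a negative score.
3. **Verification.** For every remaining cell $A\times A'$, draw $n_0$ samples from each graph on $A\cup A'$. Report the pairs in the cell whose two empirical correlations both exceed $\tau$.

**Lemma 2.** *Algorithm 1 is reliable. Moreover, given the labels of a trial, a pair outside $E_{\rm s}$ with distinct labels is measured together in at most $C\epsilon\log p$ samples in expectation.*

*Proof.* A pair with distinct labels lies in at most one cell per level. Its scores are random walks with steps $\xi=X_i^uX_i^v-\tau$.

For a shared edge, both walks have drift at least $\gamma$, so $\mathbb Ee^{-\gamma\xi}\le1$ by Hoeffding's lemma. By the maximal inequality, each walk becomes negative with probability at most $e^{-\gamma h}=1/16$. The two labels coincide with probability at most $1/8$. Verification errs on a given pair with probability at most $2p^{-4}$.

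Each trial therefore reports a given shared edge with probability at least $1/2$. There are at most $q^2/2$ shared edges, so some edge is missed in all trials with probability at most $1/20$. A false report has probability $o(1)$.

For a pair outside $E_{\rm s}$, one walk has drift at most $-\gamma$, so $\mathbb Ee^{\gamma\xi}\le e^{-\gamma^2/2}$. The pair survives $j$ levels with probability at most $16e^{-j\gamma^2/2}$. Its expected number of joint samples from each graph is thus at most $C+16\epsilon n_0$. ∎

### 4.3 Leakage and Sample Complexity

Vertices with the same label are measured together many times. The choice of $M$ in (3) makes such vertices rarely close in either graph, so their neighborhoods can be given away entirely. Appendix A turns this into the following theorem.

**Theorem 1 (Achievability).** *Let $d\tanh\lambda<1/2$ and $\epsilon\in[1/\log p,\,1/2]$. Algorithm 1 is reliable, and*

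$$\mathsf L\le C\epsilon\,p\log p\,\log q,\qquad\mathsf N\le\epsilon^{-C}p\log p\,\log q.$$

*In particular, $\epsilon=1/\log p$ gives $\mathsf L=O(p\log q)$ with $\mathsf N=p(\log p)^{O(1)}$.*

## 5 NECESSARY CONDITIONS

The following bounds hold for learners with unlimited computation. In all the hard instances, the shared subgraph is isolated. The proofs are in Appendices B and C.

**Theorem 2 (Minimal leakage).** *For every $\lambda>0$ and $d\ge2$, every reliable learner has $\mathsf L\ge cp\log q$.*

Together with Theorem 1, this shows that the minimal leakage is $\Theta(p\log q)$ whenever $d\ge2$ and $d\tanh\lambda<1/2$. In this regime, the exclusive structure can be avoided, in the sense that $\mathsf L=o(p\log p)$, exactly when $q=p^{o(1)}$.

**Theorem 3 (Price of low leakage).** *Let $\lambda>0$, $d\ge1$ and $q\ge2$.*

1. *If a reliable learner has $\mathsf L\le\epsilon p\log p$ with $\epsilon\in[1/\log p,\,1]$, then*
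$$\mathsf N\ge c\,\epsilon^{-e^{-2\lambda}}\,p\log p.$$
2. *Every reliable pruning learner has $\mathsf L\ge cp\log p$, whatever its number of measurements.*

Both graphs can be learned with $O(p\log p)$ measurements, so every reliable learner with leakage $o(p\log p)$ needs asymptotically more than that. For bounded $q$ in the regime of Theorem 1, the optimal overhead is polynomial in $1/\epsilon$. The optimal leakage $\Theta(p)$ then costs $p(\log p)^{1+\Theta(1)}$ measurements.

**Theorem 4 (Sharpness of the constant $1/2$).** *There are couplings $\lambda_j$, defined for all large $j$, with $j\tanh\lambda_j\to1/2$ and the following property. If $\lambda=\lambda_j$, $d\ge j$ and $q\ge2$, then every reliable learner has $\mathsf L\ge cp\log p$.*

**Remark 1.** Given any $\beta_0\ge1/2$, the choice $j=\lfloor d/(2\beta_0)\rfloor$ has $d\tanh\lambda_j\to\beta_0$ as $d\to\infty$. Hence Theorem 1 cannot be extended, for all $d$, to any interval of values of $d\tanh\lambda$ above $1/2$.

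## 6 CONCLUSION

In the regime $d\tanh\lambda<1/2$, a small shared subgraph can be learned while revealing a vanishing fraction of the information in the two graphs. Pruning vertices cannot achieve this, and every method that does must use more measurements than learning both graphs.

Two gaps remain. The exponents of $1/\epsilon$ in Theorems 1 and 3 do not match. Above the threshold, Theorem 4 treats a sequence of couplings and leaves the others open.

## References

J. Bento and A. Montanari. On the trade-off between complexity and correlation decay in structural learning algorithms. *arXiv:1110.1769*, 2011.

G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. *arXiv:2410.13548*, 2024.

J. Brody, A. Chakrabarti, R. Kondapally, D. Woodruff, and G. Yaroslavtsev. Beyond set disjointness: The communication complexity of finding the intersection. In *Proc. PODC*, 2014.

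R. Castro, G. Lugosi, and P.-A. Savalle. Detection of correlations with adaptive sensing. *IEEE Transactions on Information Theory*, 2014.

A. Chakrabarti, Y. Shi, A. Wirth, and A. Yao. Informational complexity and the direct sum problem for simultaneous message complexity. In *Proc. FOCS*, 2001.

G. Dasarathy, A. Singh, M.-F. Balcan, and J. H. Park. Active learning algorithms for graphical model selection. In *Proc. AISTATS*, 2016.

R. Ellis and C. Newman. The statistics of Curie–Weiss models. *Journal of Statistical Physics*, 1978.

A. Gangrade, B. Nazer, and V. Saligrama. Limits on testing structural changes in Ising models. In *Proc. NeurIPS*, 2020.

H.-O. Georgii. *Gibbs Measures and Phase Transitions*. De Gruyter, 2nd edition, 2011.

J. Håstad and A. Wigderson. The randomized communication complexity of set disjointness. *Theory of Computing*, 2007.

P. Indyk and R. Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. In *Proc. STOC*, 1998.

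A. Klivans and R. Meka. Learning graphical models using multiplicative weights. In *Proc. FOCS*, 2017.

A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

R. Motwani, A. Naor, and R. Panigrahy. Lower bounds on locality sensitive hashing. *SIAM Journal on Discrete Mathematics*, 2007.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proc. SODA*, 2012.

N. Santhanam and M. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Transactions on Information Theory*, 2012.

J. Scarlett and V. Cevher. Lower bounds on active learning for graphical model selection. In *Proc. AISTATS*, 2017.

B. Varıcı, S. Sihag, and A. Tajer. Learning shared subgraphs in Ising model pairs. In *Proc. AISTATS*, 2021.

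## A Proof of Theorem 1

Reliability is Lemma 2.

**Measurements.** A cell involving a vertex $u$ has at most four children involving $u$. Hence, in one trial and for each other label, $u$ appears in at most $K\triangleq4^D(n_0+1)$ samples from each graph. A trial therefore uses at most $2pMK\le\epsilon^{-C}p\log p$ measurements.

**Reduction to one trial.** If $q>\sqrt p$, the leakage bound follows from (1), so assume $q\le\sqrt p$. Fix a prior. Since $E_{\rm s}$ is a function of $\mathcal G$, we have $I(\mathcal G;T\mid E_{\rm s})\le I(\mathcal G;T)$. The trials are independent given $\mathcal G$, so this information is at most the sum over trials. It suffices to bound each term by $C\epsilon p\log p$.

Let $\phi$ be the labels of a trial and $O$ its observations. Call $u$ *crowded* in $\mathcal G_i$ if another vertex within distance $r$ of $u$ in $\mathcal G_i$ has the same label. This has probability at most $(d+1)^r/M$.

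Let $U$ list every pair $(u,i)$ with $u$ crowded in $\mathcal G_i$, together with the subgraph of $\mathcal G_i$ induced on the ball of radius $R$ around $u$. The labels are independent of $\mathcal G$. Hence, for any conditional law $Q$,

$$I(\mathcal G;\phi,O)\le H(U)+\mathbb E\,{\rm KL}\big(P_{O\mid\mathcal G,\phi}\,\|\,Q_{O\mid U,\phi}\big).\tag{4}$$

Each entry of $U$ can be encoded with $C(d+1)^R\log p$ nats. By (3), $H(U)\le C\epsilon p\log p$.

**The comparison law.** Let $Q$ run the trial, generating each requested sample one spin at a time in a fixed order. A vertex that is not crowded in the sampled graph receives a fair sign. A crowded vertex is drawn from the Ising model on its ball, conditionally on the spins of the current sample already generated in that ball.

We expand the divergence in (4) by the chain rule. The divergence between signs with means $\alpha$ and $\alpha'$ is at most $(\alpha-\alpha')^2/(1-\alpha'^2)$.

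**Crowded vertices.** Here $|\alpha'|\le\tanh(d\lambda)$, so each spin contributes at most $C4^{-R}$ by part 3 of Lemma 1. The expected total is at most

$$2p\cdot\frac{(d+1)^r}{M}\cdot MK\cdot C4^{-R}\le C\epsilon p\log p.$$

**Other vertices.** Let $\Gamma_i$ be the matrix $\Gamma$ of $\mathcal G_i$. In a sample from $\mathcal G_i$ on a set $S$, a vertex $u$ that is not crowded contributes at most

$$\alpha^2\le|\alpha|\le\sum_{v\in S\setminus\{u\}}\Gamma_i(u,v).$$

We sum over three kinds of pairs $(u,v)$, each time using part 1 of Lemma 1.

- *Equal labels.* Since $u$ is not crowded, $v$ is at distance greater than $r$. The labels coincide with probability $1/M$, and there are at most $MK$ joint samples per graph. The total is at most $2pK2^{-r}\le C\epsilon p\log p$.
- *Distinct labels, outside $E_{\rm s}$.* By Lemma 2, the total is at most $C\epsilon p\log p$.
- *Distinct labels, in $E_{\rm s}$.* The total is at most $2q(D+n_0)\le Cp$.

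Since $\epsilon\log p\ge1$, the right side of (4) is at most $C\epsilon p\log p$. ∎

## B Lower Bounds on Leakage

### B.1 Joint Measurements Cause Leakage

A *gadget* is a fixed pair $\mathcal H=(\mathcal H_1,\mathcal H_2)$ of edge-disjoint graphs on $\{1,\dots,s\}$, not both empty. A *placement* is an injection $g:\{1,\dots,s\}\to V$. A round sampling $\mathcal G_i$ is *active* for $g$ if the Ising model of $\mathcal H_i$ has a non-uniform marginal on $g^{-1}(S_t)$. Let $n_g$ count the active rounds. Let $\kappa>0$ be the least divergence of such a marginal from the uniform law.

**Lemma 3.** *Fix $W\subseteq V$ with $|W|\ge p/2$, and a pair of graphs with no edge touching $W$. Add $m=\lfloor\eta p\rfloor$ copies of $\mathcal H$ at uniformly random disjoint placements $g_1,\dots,g_m$ in $W$, where $0<\eta\le1/(4s)$ is fixed. Suppose that the resulting pairs lie in $\mathcal C$, and that $2^{sk}\le p^{1/4}$. Then every learner satisfies*

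$$\mathsf L\ge m\big(\kappa\,\mathbb E\min(n_{g_1},k)-4s^2\eta-o(1)\big).$$

*Proof.* For any placement $g$, consider its first $k$ active rounds, or all of them if there are fewer. Let $L_g$ be the product, over these rounds, of the likelihood ratio of the gadget marginal to the uniform law at the observed spins. Then $0<L_g\le2^{sk}$. Whether a round enters the product is determined by the past, so

$$\mathbb E\log L_{g_j}\ge\kappa\,\mathbb E\min(n_{g_j},k).$$

Condition on $g_1,\dots,g_m$, and let $g$ be any placement in $W$. If no two vertices of $g$ lie in the same copy, its spins are independent fair signs in every sample, and $\mathbb EL_g=1$. Only an $O(1/p)$ fraction of placements fail this condition. Thus the average $\bar L$ of $L_g$ over all placements in $W$ satisfies $\mathbb E\bar L\le1+o(1)$.

Relative to $m$ independent uniform placements, the law $\pi$ of $(g_1,\dots,g_m)$ has density at most

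$$(1-ms/|W|)^{-ms}\le e^{4s^2\eta m}.$$

Apply the Donsker–Varadhan inequality to the posterior given $T$:

$$\begin{aligned}I(g_1,\dots,g_m;T)&\ge\mathbb E\sum_j\log L_{g_j}-\mathbb E\log\mathbb E_{g'\sim\pi}\prod_jL_{g'_j}\\&\ge m\kappa\,\mathbb E\min(n_{g_1},k)-4s^2\eta m-m\log\mathbb E\bar L.\end{aligned}$$

The transcript depends on the placements only through $\mathcal G$, and $E_{\rm s}$ is constant under this prior. The left side is therefore at most $\mathsf L$. ∎

### B.2 Proof of Theorem 2

Let $\mathcal H_1$ be the path $1$–$3$–$2$ and $\mathcal H_2$ the path $1$–$4$–$2$. Put $a=\lfloor\min(q,p/2)/2\rfloor\ge1$. Choose uniformly random disjoint shared edges $e_1,\dots,e_{a-1}$, and place $m=\lfloor\eta p\rfloor$ gadgets on the remaining vertices as in Lemma 3. Call the resulting law $P$.

Let $P'$ be the law obtained by replacing the copy $g_1$ with the single shared edge $e_a=\{g_1(1),g_1(2)\}$. Consider the event

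$$F=\{\hat E_{\rm s}=\{e_1,\dots,e_{a-1}\}\}.$$

Reliability gives $P(F)\ge0.9$. Under $P'$, the edges $e_1,\dots,e_a$ are exchangeable. The $a$ events $\{\hat E_{\rm s}=E_{\rm s}\setminus\{e_j\}\}$ are disjoint errors, so $P'(F)\le0.1/a$.

Fix all placements. A round that is not active for $g_1$ contains at most one vertex of the sampled path, so it has the same law under $P$ and $P'$. An active round has likelihood ratio at most a constant $C_0>1$. Hence

$$P(F,\ n_{g_1}<k)\le0.1\,C_0^{k-1}/a.$$

For $k=1+\lfloor c\log a\rfloor$ with $c$ small, this gives $P(n_{g_1}\ge k)\ge0.8$.

Apply Lemma 3 conditionally on $e_1,\dots,e_{a-1}$, and average. We obtain $\mathsf L\ge m(0.8\kappa k-64\eta-o(1))$. For a small constant $\eta$, this is $\Omega(p\log q)$. ∎

### B.3 Proof of Theorem 4

We let indirect paths imitate an edge exactly. The imitation idea appears in (Bento and Montanari, 2011), and the graph we use appears in (Santhanam and Wainwright, 2012).

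**Choice of the coupling.** Let $\mathcal H_2$ be the complete graph on $s=j+1$ vertices with the edge $\{1,2\}$ removed. Its marginal on $\{1,2\}$ is that of one edge with coupling

$$J(\lambda)=\tfrac12\log\mathbb E\cosh(2\lambda\Sigma)\ge\tfrac12\log\big(1+2\lambda^2\,\mathbb E\Sigma^2\big),$$

where $\Sigma$ is the total spin of the Ising model on a complete graph with $j-1$ vertices.

By part 4 of Lemma 1, $J(\lambda)<\lambda$ when $j\tanh\lambda<1/2$. Now take $\lambda=b/(j-1)$ with a fixed $b\in(1/2,1)$. Then $\Sigma/\sqrt{j-1}$ converges in law to a centered Gaussian of variance $1/(1-b)$ (Ellis and Newman, 1978). Fatou's lemma gives

$$\liminf_{j\to\infty}J(\lambda)/\lambda\ge b/(1-b)>1.$$

By continuity, for large $j$ the equation $J(\lambda)=\lambda$ has a least positive root $\lambda_j$, and $j\tanh\lambda_j\to1/2$.

**The lower bound.** Fix $\lambda=\lambda_j$, and let $\mathcal H_1$ consist of the edge $\{1,2\}$. Use the prior of Lemma 3 with $W=V$ and $\eta=1/(4s)$. Let $k$ be the largest integer with $2^{sk}\le p^{1/4}$.

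Condition on $g_2,\dots,g_m$ and on $e=(g_1(1),g_1(2))$. For each possible completion $g$ of $g_1$, let $P_g$ be the law of the transcript. Let $P_e$ be its law when this copy is replaced by the shared edge $e$. For $F=\{\hat E_{\rm s}=\emptyset\}$, we have $P_g(F)\ge0.9$ and $P_e(F)\le0.1$.

Only rounds active for $g$ contribute to $dP_g/dP_e$. Let $L'_g$ be the product of the factors from the first $k$ of them. The two models have equal marginals on $e$. Each factor is therefore a conditional density, relative to the uniform law, of the observed spins of $g$ outside $e$ given those in $e$. In particular, $L'_g\le2^{sk}$.

If $g$ and $g'$ meet only in $e$, then under $P_e$ their factors in each round are conditionally independent with mean one, given the past and the observed spins in $e$. Hence $\mathbb E_e[L'_gL'_{g'}]=1$. Only an $O(1/p)$ fraction of pairs of completions meet elsewhere.

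The average $\bar L'$ over completions thus has mean one and variance $O(4^{sk}/p)=o(1)$ under $P_e$. Consequently,

$$\operatorname{avg}_gP_g(F,\ n_g<k)\le\mathbb E_e[\bar L'\mathbf 1_F]\le0.1+o(1).$$

So $n_{g_1}\ge k$ with probability at least $0.8-o(1)$, and Lemma 3 gives $\mathsf L\ge cp\log p$. ∎

## C Proof of Theorem 3

For part 1 we may assume $\mathsf N\le p\log^2p$, since otherwise the bound already holds. After deleting pairs of consecutive empty rounds and padding at the end, the learner has exactly $2\mathsf N$ rounds. Put

$$k=8\lfloor(\log_2p)/80\rfloor,\qquad m=\lfloor p/8\rfloor,\qquad\rho=e^{-2\lambda}.$$

Note that $2^k\le p^{1/10}$ and $2/(1+\theta)=1+\rho$.

### C.1 Four Models for One Pair

Choose a background of $m-1$ edges in $\mathcal G_1$ and $m-1$ edges in $\mathcal G_2$, uniformly subject to all of them being vertex-disjoint. Let $W$ be the set of uncovered vertices, so $|W|\ge p/2$. Choose distinct $u,v\in W$ uniformly.

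For $a,b\in\{0,1\}$, let $P^{ab}$ be the law when the edge $(u,v)$ is added to $\mathcal G_1$ if $a=1$, and to $\mathcal G_2$ if $b=1$. Let $n_1$ and $n_2$ count the odd and even rounds that measure both $u$ and $v$.

The *record* $Z^w$ of a vertex $w$ has entries $Z_t^w$, equal to its observed spin if $w\in S_t$ and to $0$ otherwise. Then

$$\frac{dP^{ab}}{dP^{00}}=\prod_{t\text{ odd}}(1+a\theta Z^u_tZ^v_t)\prod_{t\text{ even}}(1+b\theta Z^u_tZ^v_t).\tag{5}$$

Apply Lemma 3 to a gadget consisting of one edge, with $\eta=1/8$, conditionally on the background edges of the other graph. Since $\epsilon\log p\ge1$, there is a constant $C_1$ such that

$$\mathbb E^{10}\min(n_1,k)\le C_1\epsilon k,\qquad\mathbb E^{01}\min(n_2,k)\le C_1\epsilon k.\tag{6}$$

Under $P^{00}$, the output equals $\{(u,v)\}$ with probability $O(p^{-2})$. On $\{n_1+n_2<k\}$, the density (5) is at most $2^k$. Reliability therefore implies

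$$P^{11}(n_1+n_2\ge k)\ge0.9-o(1).\tag{7}$$

This is our only use of reliability.

### C.2 Adaptive Learners Are Nearly Local

Call a law on records *local* if, given the earlier entries and given $Z_t\ne0$, the entry $Z_t$ is a fair sign. Such a law describes a vertex that decides from its own history when to be measured.

**Lemma 4.** *Under $P^{00}$, the law of $(Z^u,Z^v)$ is within $O(p^{-1/5})$ in total variation of a mixture $Q^{00}$ of products of two local laws.*

*Proof.* It suffices to treat a fixed background and seed. Encode a record by its nonzero entries followed by a stop symbol. The average entropy of a record in $W$ is then

$$\bar H\le(1+\mathsf N/|W|)\log(4\mathsf N+1)=O(\log^3p).$$

Let $w_1,w_2,\dots$ be an independent uniform ordering of $W$. All information quantities below are conditional on this ordering. Put $Y_j=(Z^{w_1},\dots,Z^{w_j})$ and $h_j=H(Z^{w_{j+1}}\mid Y_j)$. By symmetry,

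$$h_j-h_{j+1}=I(Z^{w_{j+1}};Z^{w_{j+2}}\mid Y_j).$$

These differences telescope, so some $j\le\sqrt p$ makes this information at most $\bar H/\sqrt p$. Fix that $j$, write $Y=Y_j$, and take $(u,v)=(w_{j+1},w_{j+2})$.

For $w\in W$, let $\nu_w^Y$ be the local law whose probability of a nonzero entry at time $t$ is $P^{00}(Z_t^w\ne0\mid Z^w_{<t},Y)$. On histories of probability zero, define it arbitrarily. The past transcript $T_{<t}$ determines both $Z^w_{<t}$ and $S_t$. The chain rule therefore gives

$$\begin{aligned}\mathbb E\,{\rm KL}(P_{Z^w\mid Y}\|\nu_w^Y)&=\sum_t\big[P(w\in S_t)\log2-H(Z_t^w\mid Z^w_{<t},\mathbf 1_{w\in S_t},Y)\big]\\&\le\sum_t\big[P(w\in S_t)\log2-H(Z_t^w\mid T_{<t},Y)\big].\end{aligned}$$

Given $T_{<t}$, the observed spins in $W$ are independent and fair. Summing over $w$ and using subadditivity of entropy,

$$\sum_{w\in W}\mathbb E\,{\rm KL}(P_{Z^w\mid Y}\|\nu_w^Y)\le\sum_tI\big((Z_t^w)_{w\in W};Y\mid T_{<t}\big)\le H(Y)\le\sqrt p\,\bar H.$$

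Given $w_1,\dots,w_j$, each of $u$ and $v$ is uniform on the other $|W|-j$ vertices. It follows that

$$\mathbb E\,{\rm KL}\big(P_{Z^u,Z^v\mid Y}\,\|\,\nu_u^Y\otimes\nu_v^Y\big)\le\frac{\bar H}{\sqrt p}+\frac{2\sqrt p\,\bar H}{|W|-j}=O(p^{-1/2}\log^3p).$$

Pinsker's inequality and averaging complete the proof. ∎

**Transfer to the local model.** Realize each local law using private randomness and a tape of fair signs, one sign per round. The vertex reads the $t$-th sign only if it decides to take part in round $t$. Define $Q^{ab}$ by giving corresponding entries of the two tapes correlation $a\theta$ in odd rounds and $b\theta$ in even rounds. The density of the records under $Q^{ab}$ relative to $Q^{00}$ is again (5).

For $i\le k$, the density for $ab=10$ is at most $2^k$ on $\{n_1<i\}$. The same holds for $ab=01$ on $\{n_2<i\}$, and for $ab=11$ on $\{n_1+n_2<k\}$. By Lemma 4, the probabilities of these events under $P^{ab}$ and $Q^{ab}$ differ by $O(p^{-1/10})$. Hence (6) and (7) hold for the laws $Q^{ab}$, with $2C_1$ in place of $C_1$.

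Let $\Lambda$ and $\Lambda'$ be the lists of rounds in which the two vertices take part, and put $\ell=200\mathsf N/p$. The law of each list is the same under all four $Q^{ab}$. By Markov's inequality and Lemma 4, each list is longer than $\ell$ with probability at most $0.01+o(1)$.

Replace any list longer than $\ell$ by the empty list. This preserves the transferred bounds (6), and leaves $Q^{11}(n_1+n_2\ge k)\ge0.8$. The two parities are treated identically below, so assume

$$Q^{11}(n_1\ge k/2)\ge0.4.\tag{8}$$

### C.3 Applying Hypercontractivity

Keep only the odd rounds in the lists, so that $n_1=|\Lambda\cap\Lambda'|$. Let $\mathcal F$ consist of the mixing variable, the private randomness, and the odd entries of both tapes. It has the same law under $Q^{10}$ and $Q^{11}$.

Given $\mathcal F$, the lists are functions of the respective even parts $y$ and $y'$ of the tapes. These parts are independent under $Q^{10}$ and have coordinatewise correlation $\theta$ under $Q^{11}$. Define

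$$f_t=\mathbb P(t\in\Lambda\mid\mathcal F),\qquad f'_t=\mathbb P(t\in\Lambda'\mid\mathcal F),\qquad\sigma=160C_1\epsilon.$$

Then $\sum_tf_t\le\ell$ and $\sum_tf'_t\le\ell$.

**Rounds with a large probability.** Let $B$ be the event that $\Lambda$ contains at least $k/8$ rounds with $f'_t>\sigma$. It depends only on $(\mathcal F,y)$, so it has the same probability under both laws.

On $B$, count how many of the first $k/8$ such rounds lie in $\Lambda'$. This count is at most $\min(n_1,k)$. Under $Q^{10}$, its conditional mean given $(\mathcal F,y)$ is at least $\sigma k/8$. Therefore

$$\mathbb P(B)\le\frac{2C_1\epsilon k}{\sigma k/8}=0.1.$$

The same bound holds with the two lists exchanged. By (8), with $Q^{11}$-probability at least $0.2$, the lists have at least $k/4$ common rounds with $f_t,f'_t\le\sigma$.

**Rounds with small probabilities.** The two-function hypercontractivity theorem (O'Donnell, 2014, Section 9.4) implies that uniform sign vectors with coordinatewise correlation $\theta$ satisfy

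$$\mathbb P(y\in A,\ y'\in A')\le\big(\mathbb P(y\in A)\,\mathbb P(y'\in A')\big)^{1/(1+\theta)}$$

for all sets $A,A'$. Applying this conditionally on $\mathcal F$,

$$\frac k{20}\le\mathbb E\sum_{t:\,f_t,f'_t\le\sigma}(f_tf'_t)^{(1+\rho)/2}\le\sigma^\rho\,\mathbb E\sum_t\sqrt{f_tf'_t}\le\sigma^\rho\ell.$$

Substituting the values of $k$, $\sigma$ and $\ell$ gives $\mathsf N\ge c\,\epsilon^{-\rho}p\log p$. This proves part 1.

### C.4 Pruning Learners

For a pruning learner, the odd rounds that measure both $u$ and $v$ form an initial segment of the odd rounds, and likewise for even rounds. Hence (7), which needs no bound on $\mathsf N$, remains true if the learner is stopped after $2k$ rounds. Stopping does not increase the leakage, and the stopped learner takes at most $2kp$ measurements.

Put $\epsilon=\max\{\mathsf L/(p\log p),\,1/\log p\}$. If $\epsilon>1$, there is nothing to prove. Otherwise, the argument above applies to the stopped learner and gives

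$$2kp\ge c\,\epsilon^{-\rho}p\log p.$$

Thus $\epsilon$ is bounded below by a positive constant. For large $p$ this means $\mathsf L\ge cp\log p$, which proves part 2. ∎
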